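\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\newcommand{\Var}{\mathop{\bf Var\/}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\Chow}{\mathrm{Chow}}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\algrule}{\begin{center}\noindent\rule{15cm}{0.4pt}\end{center}}

\title{Conditional Chow Parameters, and the Number of Attributes \\ Needed to Learn Polynomial Threshold Functions}
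\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner with a restricted focus of attention sees the label of each example, but only $k$ of its $n$ attributes. Diakonikolas and Kane showed that $k=d$ is enough to learn degree-$d$ polynomial threshold functions to error $\eps$ under the uniform distribution. Their bound on the number of examples grows like an Ackermann function of $1/\eps$. Even for halfspaces, no learner was known that has $k$ independent of $n$ and is polynomial in both $n$ and $1/\eps$.

We give such a learner for every fixed degree. It reads $\mathrm{poly}(1/\eps)$ attributes of each example and runs in time $\mathrm{poly}(n,1/\eps)$. It rests on a new regularity lemma, which implies that Chow's theorem becomes polynomially robust after conditioning on one fixed set of $\mathrm{poly}(1/\eps)$ variables. We also prove that this many attributes are necessary, up to the exponent. For every $d\ge17$, a learner that uses polynomially many examples must read $(1/\eps)^{\Omega(1)}$ attributes at a time, even if the labels are noiseless and computation is free.
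\end{abstract}

\section{Introduction}

\subsection{Background}

In many learning problems every attribute has a price. A patient in a study may agree to a handful of tests, but not to all of them. Ben-David and Dichterman \cite{BDD} captured this in the model of {\em restricted focus of attention}. Before each example the learner names a {\em window} of at most $k$ coordinates, and it is then shown those coordinates and the label. The basic question about a concept class is how large the window must be for efficient learning. It has been studied for Boolean functions \cite{BDD,BDJKS} and, under the name of limited attribute observation, for linear prediction \cite{CSS,HK,BHK}.

We consider {\em polynomial threshold functions} (PTFs) under the uniform distribution on $\cube$. These are the functions $f=\sgn(p)$, where $p$ is a polynomial whose degree is at most a constant $d$. With whole examples they can be learned to error $\eps$ in time $\mathrm{poly}(n,1/\eps)$ by linear programming. With small windows the learner cannot write down even one constraint of the linear program. What it can do is estimate the Fourier coefficients of degree at most $d$, which are called the {\em Chow parameters}. Chow \cite{Chow} and Bruck \cite{Bruck} proved the following:

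\begin{quote}
A degree-$d$ PTF is the only function with values in $[-1,1]$ that has its Chow parameters.
\end{quote}

\noindent To get a learner one needs this to remain true for approximate values. For halfspaces a sequence of papers \cite{BDJKS,Goldberg,Servedio,OS} led to the algorithm of De, Diakonikolas, Feldman and Servedio \cite{DDFS}, which has window $1$ and runs in time $\mathrm{poly}(n)\cdot(1/\eps)^{O(\log^2(1/\eps))}$. They also showed that Chow's theorem is not polynomially robust. Diakonikolas and Kane \cite{DK} proved the first robust version for $d\ge2$. Their learner has window $d$, and its complexity is $\tilde O(n^{2d})$ times a factor that grows like $\mathrm{Ackermann}(d+O(1),1/\eps)$. They conjectured that this factor can be made quasi-polynomial.

Larger windows have not been known to remove the superpolynomial cost. The low-degree algorithm \cite{LMN}, combined with noise sensitivity bounds \cite{HKM14,Kane}, has window $\mathrm{poly}(1/\eps)$ but takes $n^{\mathrm{poly}(1/\eps)}$ examples. Can PTFs be learned in fully polynomial time through a window whose size does not depend on $n$? And if they can, how large does the window have to be?

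\subsection{Our Techniques}

Chow's proof is the identity $\E[(f-g)p]=\E[|f-g|\,|p|]$. Every point contributes with the same sign, so nothing cancels. This says little when $f$ and $g$ differ only where $|p|$ is far below its norm, and on the cube that region can have constant measure. We repair this by conditioning. Let $p_{x_S}$ be the polynomial that remains when the variables in $S$ are set as in $x$. Our main structural fact is:

\begin{quote}
For every degree-$d$ polynomial $p$ there is a set $S$ of $\mathrm{poly}(1/\eps)$ variables such that $|p(x)|\ge\mathrm{poly}(\eps)\cdot\|p_{x_S}\|$ for all but an $\eps$ fraction of the points $x$.
\end{quote}

\noindent The regularity lemmas of Diakonikolas, Servedio, Tan and Wan \cite{DSTW}, Harsha, Klivans and Meka \cite{HKM14} and Meka and Zuckerman \cite{MZ} restrict variables along a decision tree of depth $\mathrm{poly}(1/\eps)$, and \cite{DK} uses such a lemma to find a set to condition on. A window has to be chosen before the example is seen, and a tree of this depth may involve exponentially many variables. We show that different branches cannot need very different variables. The values of a degree-$d$ polynomial at the corners of a $(d+1)$-dimensional box satisfy a linear relation, which forces two corners to share an influential variable. By small-set expansion, this is unlikely to happen for variables that are rarely influential.

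The learner does not know the target and so cannot compute its set $S$. Instead it keeps an ellipsoid of candidate polynomials and applies the structural fact to the squared width of the ellipsoid at $x$, which is a known polynomial of degree $2d$. The statistical query algorithms for halfspaces \cite{BFKV,DV} rescale each example by its length under the current linear map. Our lemma shows that a good enough scaling factor can be computed from $x_S$ alone. To estimate a cutting plane we read $S$ together with one random monomial and reweight. Estimators of this kind appear in attribute-efficient regression \cite{CSS,HK}. Hamilton, Koehler and Moitra \cite{HKM17} combine one with a small conditioning set in their analysis of Markov random fields with bounded queries.

For the lower bound we need two PTFs that are far apart and look alike through every window. We build quadratic forms that can take fractional values, but do so only on rare inputs. Through a window, the probability of each value looks like a known weight times an unknown polynomial of bounded degree. We let the two functions disagree at a few nearby values, which leaves a small visible discrepancy. We cancel it by adding disagreements on rarer inputs, and repeat. After $J$ stages the functions are at distance $k^{-O(J^2)}$, while the visible discrepancy is $k^{-2^J}$. A divisibility test keeps the degree from growing with $J$.

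\subsection{Our Results}

Let $\Chow_d(f,g)$ be the Euclidean distance between the Chow parameters of $f$ and $g$. Our first result is a conditional form of Chow's theorem in which all the losses are polynomial.

\begin{theorem}\label{thm:chow-inf}
For every degree-$d$ PTF $f$ and every $\eps\le1/2$ there is a set $S$ of $(1/\eps)^{O_d(1)}$ variables such that every $g:\cube\to[-1,1]$ with $\E|f-g|\ge\eps$ satisfies $\E_x[\Chow_d(f_{x_S},g_{x_S})]\ge\eps^{O_d(1)}$.
\end{theorem}

\noindent The regularity lemma behind it is Theorem~\ref{thm:regularity}, and the precise statement is Theorem~\ref{thm:chow}. The same lemma gives our algorithm.

\begin{theorem}\label{thm:learn-inf}
Degree-$d$ PTFs can be learned to error $\eps$ under the uniform distribution with windows of size $(1/\eps)^{O_d(1)}$, using $n^{O(d)}(1/\eps)^{O_d(1)}$ examples and time. The hypothesis is a degree-$d$ PTF.
\end{theorem}

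\noindent See Theorem~\ref{thm:learn}. To our knowledge this is the first fully polynomial learner whose window is independent of $n$, for any $d\ge1$.

Since a window of size $d$ already determines the target, one might expect a constant or logarithmic window to give the same guarantee. It does not.

\begin{theorem}\label{thm:lower-inf}
Let $d\ge17$. Any learner for degree-$d$ PTFs under the uniform distribution that uses $\mathrm{poly}(n,1/\eps)$ examples needs windows of size $(1/\eps)^{\Omega(1)}$.
\end{theorem}

\noindent Theorem~\ref{thm:lower} gives the tradeoff between the two exponents. The bound is unconditional and allows any hypothesis. The earlier lower bound of \cite{DDFS} concerns only the Fourier coefficients of degree at most one, whereas we have to match the entire distribution seen through every window. Together, Theorems~\ref{thm:learn-inf} and~\ref{thm:lower-inf} show that {\em for every fixed $d\ge17$, the smallest dimension-free window that permits polynomial learning has size $(1/\eps)^{\Theta(1)}$.}

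\begin{remark}
The exponents in our upper and lower bounds on the window do not match. We also do not know whether Theorem~\ref{thm:lower-inf} holds for degrees below $17$. The conjecture of \cite{DK} is about quasi-polynomial bounds at window $d$, and our theorems do not decide it.
\end{remark}

\section{Preliminaries}

\subsection{Threshold Functions and Windows}

Unless we say otherwise, $x$ is uniform on $\cube$. Polynomials on the cube are multilinear, ``degree $d$'' means degree at most $d$, and $\sgn(0)=1$. We write $\chi_I(x)=\prod_{i\in I}x_i$ and $\|p\|^2=\E[p(x)^2]$. Then $\|p\|$ is also the Euclidean norm of the coefficient vector of $p$, and $\Chow_d(f,g)$ is the maximum of $\E[(f-g)q]$ over degree-$d$ polynomials $q$ with $\|q\|=1$. By adding a small constant we can write any PTF as the sign of a polynomial with no zeros on the cube. We always assume $0<\eps\le1/2$, so that constants depending on $d$ can be absorbed into $(1/\eps)^{O_d(1)}$.

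\begin{definition}
A learner has {\em window $k$} if it accesses the target $f$ only as follows. It chooses $W\subseteq[n]$ with $|W|\le k$, depending on everything it has seen so far, and receives $(x_W,f(x))$ for a fresh uniform $x$. It {\em learns to error $\eps$} if, for every target in the class, with probability at least $2/3$ it outputs a hypothesis $g$ with $\Pr[f\ne g]\le\eps$.
\end{definition}

Running times count arithmetic operations on real numbers, including square roots and drawing a uniform number from an interval.

\subsection{Hypercontractivity}

We need two standard consequences of the hypercontractive inequality \cite[Chapter 9]{OD}.

\begin{fact}\label{fact:moments}
If $Q$ is a sum of squares of degree-$d$ polynomials, then $\E[Q^2]\le9^d\,\E[Q]^2$.
\end{fact}

\noindent For a single square this is Bonami's lemma, and the general case follows from the triangle inequality in $L^2$.

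\begin{fact}[Small-set expansion]\label{fact:sse}
Let $y$ be obtained from $x$ by keeping each coordinate with probability $\rho$ and resampling it otherwise, independently. Then every $B\subseteq\cube$ satisfies $\Pr[x\in B,\ y\in B]\le\Pr[x\in B]^{2/(1+\rho)}$.
\end{fact}

\subsection{Flat Polynomials}

Let $\partial_ip$ be the partial derivative of $p$ in $x_i$, and let $\Inf_i(p)=\|\partial_ip\|^2$. If $p$ has degree $d$, then
\begin{equation}\label{eq:totalinf}
\Var[p]\le\sum_i\Inf_i(p)\le d\|p\|^2 .
\end{equation}

\begin{definition}
A variable $i$ is {\em $t$-heavy} for $p$ if $\Inf_i(p)>t\|p\|^2$. We call $p$ {\em $t$-flat} if it has no $t$-heavy variable.
\end{definition}

The invariance principle \cite{MOO} and the Carbery--Wright inequality \cite{CW} give the following bound. It is Claim 4.2 of \cite{DSTW}, in the form stated in \cite[Section 2]{DK}.

\begin{fact}\label{fact:regular}
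If $p$ is a nonconstant degree-$d$ polynomial and $\max_i\Inf_i(p)\le\tau\sum_i\Inf_i(p)$, then $\Pr[|p(x)|\le\tau\|p\|]=O(d\tau^{1/(8d)})$.
\end{fact}

\begin{lemma}\label{lem:flat}
If $\tau\le1/4$ and $p$ is a $\tau^2$-flat polynomial of degree $d$, then $\Pr[|p(x)|<\tau\|p\|]=O(d\tau^{1/(8d)})$.
\end{lemma}

\begin{proof}
The event is empty if $p=0$, so assume $\|p\|=1$. If $\Var[p]\ge\tau$, then Fact~\ref{fact:regular} applies by \eqref{eq:totalinf}. Otherwise $|\E[p]|>3/4$, and by Chebyshev's inequality the probability is at most $4\tau$.
\end{proof}

Restricting the heavy variables leaves a flat polynomial with constant probability. This is a simple version of the basic step in \cite{DSTW,HKM14,MZ}.

\begin{lemma}\label{lem:oneround}
Let $c_d=9^{-d}/8$ and $t=c_d\tau^4/(4d\,9^d)$. If $T$ contains every $t$-heavy variable of a degree-$d$ polynomial $p$, then $p_{x_T}$ is $\tau^2$-flat with probability at least $c_d$.
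\end{lemma}

\begin{proof}
Again we may assume $\|p\|=1$. As a function of $x$, the quantity $\|p_{x_T}\|^2$ is a sum of squares of degree-$d$ polynomials and has mean $1$. By Fact~\ref{fact:moments} and the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $9^{-d}/4=2c_d$.

For $i\notin T$, the quantity $\Inf_i(p_{x_T})$ is also such a sum of squares, and its mean is $\Inf_i(p)\le t$. Hence
\[
\E\Big[\sum_{i\notin T}\Inf_i(p_{x_T})^2\Big]\le9^d\,t\sum_i\Inf_i(p)\le\frac{c_d\tau^4}{4}.
\]
So the probability that some influence of $p_{x_T}$ exceeds $\tau^2/2$ is at most $c_d$. Subtracting this from $2c_d$ proves the lemma.
\end{proof}

\subsection{Shallow Cuts}

The ellipsoid method makes progress even when a cut misses the center slightly \cite[Section 3.3]{GLS}.

\begin{fact}\label{fact:shallow}
Let $N\ge2$, let $\mathcal E=\{c+Az:\|z\|\le1\}\subseteq\R^N$ with $A$ invertible, and let $u\ne0$. In $\mathrm{poly}(N)$ operations one can compute an ellipsoid of the same form that has volume at most $e^{-\Omega(1/N)}\mathrm{vol}(\mathcal E)$ and contains
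\[
\{c+Az:\ \|z\|\le1,\ \langle u,z\rangle\ge-\|u\|/(2N)\}.
\]
\end{fact}

\section{Popular Variables}

Fix a degree-$d$ polynomial $p$ and a set $S$. Each of the $2^{|S|}$ restrictions $p_{x_S}$ has its own heavy variables. In this section we show that one short list contains all the heavy variables of almost every restriction. The length of the list will depend on neither $n$ nor $|S|$, which is what allows us to iterate.

\subsection{Random Boxes}

We use the following experiment, which is familiar from decoupling arguments in Littlewood--Offord theory \cite{CTV}.

\algrule
\begin{enumerate}\itemsep0pt
\item Assign each coordinate independently and uniformly to one of $d+1$ blocks.
\item Draw two independent uniform points $y^0,y^1\in\cube$.
\item For $\omega\in\{0,1\}^{d+1}$, let the {\em corner} $x^\omega$ agree with $y^{\omega_l}$ on block $l$, for every $l$.
\end{enumerate}
\algrule

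\begin{lemma}\label{lem:box}
The corners have the following properties.
\begin{itemize}
\item[(a)] Every degree-$d$ polynomial $q$, with coefficients in any real vector space, satisfies $\sum_\omega(-1)^{|\omega|}q(x^\omega)=0$.
\item[(b)] A set of measure $\mu$ contains all the corners with probability at least $\mu^{2^{d+1}}$.
\item[(c)] For $\omega\ne\omega'$, a set of measure $\mu$ contains both $x^\omega$ and $x^{\omega'}$ with probability at most $\mu^{1+1/(2d+1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
A monomial of degree $d$ misses some block $l$. Its value does not depend on $\omega_l$, which gives (a).

For (b), fix the blocks. Let $\mu_l$ be the probability that the set contains every corner with $\omega_{l+1}=\dots=\omega_{d+1}=0$, so that $\mu_0=\mu$. Condition on $y^0$ and $y^1$ outside block $l$. The event defining $\mu_l$ is then the intersection of two independent copies of the event defining $\mu_{l-1}$. Jensen's inequality gives $\mu_l\ge\mu_{l-1}^2$.

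For (c), suppose that $\omega$ and $\omega'$ differ in $s\ge1$ places. The two corners are then distributed as in Fact~\ref{fact:sse} with $\rho=1-s/(d+1)\le d/(d+1)$, and so $2/(1+\rho)\ge1+1/(2d+1)$.
\end{proof}

\subsection{Heavy Variables Are Usually Popular}

Given $t,\eta\in(0,1)$, set
\begin{equation}\label{eq:kappa}
\bar t=\frac{t}{4^{d+1}},\qquad\kappa=\Big(\frac{\eta^{2^{d+1}}\,\bar t}{d\,4^{d+1}}\Big)^{2d+1}.
\end{equation}
For $i\notin S$, let $\pi_i$ be the probability that $i$ is $\bar t$-heavy for $p_{x_S}$. Call $i$ {\em popular} if $\pi_i\ge\kappa$. By \eqref{eq:totalinf} each restriction has at most $d/\bar t$ variables that are $\bar t$-heavy, and therefore
\begin{equation}\label{eq:sumpi}
\sum_{i\notin S}\pi_i\le d/\bar t .
\end{equation}

\begin{lemma}\label{lem:popular}
With probability at least $1-\eta$, every $t$-heavy variable of $p_{x_S}$ is popular.
\end{lemma}

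\begin{proof}
Let $A$ be the set of $x$ for which $p_{x_S}$ has a $t$-heavy variable that is not popular, and let $\mu$ be its measure. Draw a random box, and let $p^\omega$ be the restriction of $p$ in which $S$ is set according to $x^\omega$.

Suppose that all the corners lie in $A$. Choose $\omega$ with $\|p^\omega\|$ as large as possible, and let $i$ be an unpopular variable that is $t$-heavy for $p^\omega$. The map $x\mapsto\partial_i(p_{x_S})$ is a degree-$d$ polynomial whose coefficients lie in a vector space of polynomials. By Lemma~\ref{lem:box}(a) and the triangle inequality, some $\omega'\ne\omega$ satisfies
\[
\|\partial_ip^{\omega'}\|^2\ge4^{-(d+1)}\|\partial_ip^\omega\|^2>\bar t\,\|p^\omega\|^2\ge\bar t\,\|p^{\omega'}\|^2 .
\]
Thus the same unpopular variable is $\bar t$-heavy for both $p^\omega$ and $p^{\omega'}$.

Now use parts (b) and (c) of Lemma~\ref{lem:box}, with a union bound over $\omega$, $\omega'$ and $i$. We get
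\[
\mu^{2^{d+1}}\le4^{d+1}\sum_{i:\,\pi_i<\kappa}\pi_i^{1+1/(2d+1)}\le4^{d+1}\,\kappa^{1/(2d+1)}\,\frac{d}{\bar t}=\eta^{2^{d+1}}.\qedhere
\]
\end{proof}

\section{Implications for Chow Parameters}

We now add popular variables to $S$ for a logarithmic number of rounds. This gives the regularity lemma, and the conditional Chow theorem follows from it in a few lines.

\subsection{A Nonadaptive Regularity Lemma}

\begin{theorem}\label{thm:regularity}
There is $\theta=\theta(d,\eps)\ge\eps^{O_d(1)}$ such that every degree-$d$ polynomial $p$ has a set $S$ of at most $(1/\eps)^{O_d(1)}$ variables with
\[
\Pr\big[\,|p(x)|<\theta\,\|p_{x_S}\|\,\big]\le\eps .
\]
Given $p$ and $\nu\le1/2$, such a set can be found with probability at least $1-\nu$ in time $n^{O(d)}(1/\eps)^{O_d(1)}\log(1/\nu)$.
\end{theorem}

\begin{proof}
Let $R=\lceil c_d^{-1}\ln(4/\eps)\rceil$ and $\eta=\eps/(4R)$. Choose $\tau=\eps^{O_d(1)}$ so that $\tau\le1/4$ and the bound in Lemma~\ref{lem:flat} is at most $\eta$. Take $t$ from Lemma~\ref{lem:oneround}, take $\bar t$ and $\kappa$ from \eqref{eq:kappa}, and put $\theta=\tau\sqrt\eta$. We run the following procedure.

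\algrule
\begin{enumerate}\itemsep0pt
\item Set $S_0=\emptyset$.
\item For $r=1,\dots,R$: for each $i\notin S_{r-1}$, estimate to within $\kappa/4$ the probability that $i$ is $\bar t$-heavy for $p_{x_{S_{r-1}}}$. Form $S_r$ from $S_{r-1}$ by adding every $i$ whose estimate is at least $3\kappa/4$.
\item Return $S=S_R$.
\end{enumerate}
\algrule

The norm and influences of a restriction can be computed from its coefficients. By Hoeffding's inequality, $O(\kappa^{-2}\log(nR/\nu))$ random restrictions per round make all the estimates accurate with probability at least $1-\nu$. Assume that they are accurate, and regard the sets $S_r$ as fixed. Each round adds all the popular variables, and adds only variables with $\pi_i\ge\kappa/2$. So \eqref{eq:sumpi} gives $|S|\le2dR/(\bar t\kappa)=(1/\eps)^{O_d(1)}$.

Let $B_r$ be the event that $p_{x_{S_{r-1}}}$ has a $t$-heavy variable outside $S_r$, and let $F_r$ be the event that $p_{x_{S_r}}$ is $\tau^2$-flat. Lemma~\ref{lem:popular} gives $\Pr[B_r]\le\eta$. Lemma~\ref{lem:oneround} gives $\Pr[B_r\cup F_r\mid x_{S_{r-1}}]\ge c_d$ for every value of $x_{S_{r-1}}$. Both events are determined by $x_{S_r}$, so
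\[
\Pr[\text{no $F_r$ occurs}]\le(1-c_d)^R+R\eta\le\eps/2 .
\]
For each $r$ we also have
\[
\Pr\big[F_r\text{ and }|p(x)|<\tau\|p_{x_{S_r}}\|\big]\le\eta
\qquad\text{and}\qquad
\Pr\big[\eta\,\|p_{x_S}\|^2>\|p_{x_{S_r}}\|^2\big]\le\eta .
\]
The first bound is Lemma~\ref{lem:flat}. The second is Markov's inequality, because the conditional mean of $\|p_{x_S}\|^2$ given $x_{S_r}$ is $\|p_{x_{S_r}}\|^2$. Hence, outside an event of probability at most $\eps/2+2R\eta=\eps$, there is an $r$ for which
\[
|p(x)|\ge\tau\|p_{x_{S_r}}\|\ge\tau\sqrt\eta\,\|p_{x_S}\|.\qedhere
\]
\end{proof}

\subsection{A Conditional Chow Theorem}

\begin{theorem}\label{thm:chow}
Let $f=\sgn(p)$, where $p$ has degree $d$ and no zeros on the cube, and let $S$ and $\theta$ be as in Theorem~\ref{thm:regularity}. Then every $g:\cube\to[-1,1]$ satisfies
\[
\E_x\big[\Chow_d(f_{x_S},g_{x_S})\big]\ge\theta\big(\E|f-g|-2\eps\big).
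\]
\end{theorem}

\begin{proof}
On each subcube, test $f-g$ against the unit-norm polynomial $p_{x_S}/\|p_{x_S}\|$. Since $(f-g)p=|f-g|\,|p|$, the left side is at least
\[
\E\Big[|f(x)-g(x)|\cdot\frac{|p(x)|}{\|p_{x_S}\|}\Big].
\]
The ratio is at least $\theta$ outside a set of measure $\eps$, and that set contributes at most $2\eps$ to $\E|f-g|$.
\end{proof}

\noindent Applying this with $\eps/4$ in place of $\eps$ gives Theorem~\ref{thm:chow-inf}.

\section{Learning with Small Windows}

Let $N=\sum_{i\le d}\binom ni$, and let $\phi(x)=(\chi_I(x))_{|I|\le d}\in\{\pm1\}^N$. We identify a degree-$d$ polynomial with its coefficient vector, so that $p(x)=\langle p,\phi(x)\rangle$. Call $p$ {\em consistent} if $f(x)p(x)>0$ for all $x$, where $f$ is the target.

\subsection{An Unbiased Estimator}

\begin{lemma}\label{lem:estimator}
Let $\psi:\cube\to\R^N\setminus\{0\}$ be a known map whose coordinates have degree $d$. Let $S\subseteq[n]$ and $r(x)=\E[\|\psi\|^2\mid x_S]^{1/2}$. From one example labeled by $F:\cube\to\{\pm1\}$, seen through a window of size at most $|S|+d$, we can compute a vector $Z$ with $\|Z\|\le N$ and $\E[Z]=\E[F\psi/r]$.
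\end{lemma}

\begin{proof}
Let $\mathcal I$ be the family of subsets of $[n]\setminus S$ of size at most $d$. Write $\psi(x)=\sum_{I\in\mathcal I}\chi_I(x)\psi_I(x_S)$. By Parseval's identity $r(x)^2=\sum_{I}\|\psi_I(x_S)\|^2$, which we can compute from $x_S$. Choose $I\in\mathcal I$ uniformly, request the window $S\cup I$, and return
\[
Z=|\mathcal I|\cdot F(x)\,\chi_I(x)\,\psi_I(x_S)/r(x).
\]
Averaging over $I$ gives $F(x)\psi(x)/r(x)$, and $\|Z\|\le|\mathcal I|\le N$.
\end{proof}

\subsection{The Algorithm}

The next claim is the usual bound on the weights of a threshold function.

\begin{claim}\label{claim:ball}
There is a ball $\mathcal B$ of radius $1/(2\sqrt N)$ that consists of consistent polynomials of norm at most $2N^{N+1}$.
\end{claim}

\begin{proof}
The polyhedron $\{p:f(x)p(x)\ge1\text{ for all }x\}$ is nonempty. It has a vertex because the vectors $\phi(x)$ span $\R^N$. The vertex solves a nonsingular linear system with entries $\pm1$, so by Cramer's rule its coordinates are at most $N!$ in absolute value. Moving it a distance $1/(2\sqrt N)$ changes each $p(x)$ by at most $1/2$.
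\end{proof}

Start from the ball of radius $2N^{N+1}$. After some number $M=O(N^3\log N)$ of applications of Fact~\ref{fact:shallow}, the volume is smaller than that of $\mathcal B$. With $\theta=\theta(2d,\eps/4)$ from Theorem~\ref{thm:regularity}, define
\[
\nu=\frac1{40M},\qquad\lambda=\frac1{4N^{3/2}},\qquad s=\frac{\eps\nu\lambda}{4\sqrt N},\qquad\gamma=\frac{\eps s\sqrt\theta}{4}.
\]
The algorithm {\sc WindowCut} keeps an ellipsoid $\mathcal E=\{c+Az:\|z\|\le1\}$, initially the ball of radius $2N^{N+1}$ about the origin. It repeats the following steps at most $M$ times.

\algrule
\begin{enumerate}\itemsep0pt
\item Let $\psi(x)=A^{\mathsf T}\phi(x)$. Apply Theorem~\ref{thm:regularity} to the degree-$2d$ polynomial $Q=\|\psi\|^2$, with parameters $\eps/4$ and $\nu$, to get a set $S$. Abort if $S$ exceeds the size bound in that theorem. Let $r(x)=\E[Q\mid x_S]^{1/2}$.
\item Draw $\xi$ uniformly from $[-\lambda,\lambda]^N$. Let $p=c+A\xi$ and $g=\sgn(p)$.
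\item Compute an estimate $u$ of $u^*=\E[(f-g)\psi/r]$ with $\|u-u^*\|\le\gamma/(8N)$.
\item If $\|u\|<\gamma$, output $g$. Otherwise update $\mathcal E$ using $u$ and Fact~\ref{fact:shallow}.
\end{enumerate}
\algrule

In Step 3 we apply Lemma~\ref{lem:estimator} twice, once to examples of $f$ and once to examples of $g$ that we generate ourselves. By Chebyshev's inequality, an average of $O(N^4/(\gamma^2\nu))$ copies of $Z$ is within $\gamma/(16N)$ of its mean with probability at least $1-\nu$.

\begin{lemma}\label{lem:margin}
In each iteration, with probability at least $1-2\nu$, Step 1 does not abort and
\[
\Pr_x\big[\,|p(x)|<s\sqrt\theta\,r(x)\big]\le\eps/2 .
\]
\end{lemma}

\begin{proof}
Step 1 succeeds with probability at least $1-\nu$. Since $\|Q_{x_S}\|\ge\E[Q\mid x_S]=r(x)^2$, we then have $\|\psi(x)\|\ge\sqrt\theta\,r(x)$ for all but an $\eps/4$ fraction of $x$.

Next fix $x$. We have $p(x)=c(x)+\langle\xi,\psi(x)\rangle$, and some coordinate of $\psi(x)$ has absolute value at least $\|\psi(x)\|/\sqrt N$. Using only the randomness in that coordinate of $\xi$,
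\[
\Pr_\xi\big[\,|p(x)|<s\|\psi(x)\|\,\big]\le s\sqrt N/\lambda=\eps\nu/4 .
\]
By Markov's inequality, with probability at least $1-\nu$ over $\xi$ this event holds for at most an $\eps/4$ fraction of $x$.
\end{proof}

Call an iteration {\em good} if the conclusion of Lemma~\ref{lem:margin} holds and Step 3 achieves its stated accuracy.

\begin{lemma}\label{lem:iteration}
Suppose that $\mathcal B\subseteq\mathcal E$ at the start of a good iteration. If the iteration outputs $g$, then $\Pr[f\ne g]\le\eps$. Otherwise the new ellipsoid contains $\mathcal B$.
\end{lemma}

\begin{proof}
Take any $p^*=c+Az\in\mathcal B$. Note that $\|\xi\|\le1/(4N)$ and $\|z-\xi\|\le2$. Wherever $f\ne g$ we have $f-g=2f=-2g$, so
\begin{equation}\label{eq:cut}
\langle u^*,z-\xi\rangle=\E\Big[\frac{(f-g)(p^*-p)}{r}\Big]=2\,\E\Big[\one_{f\ne g}\,\frac{|p^*|+|p|}{r}\Big]\ge0 .
\end{equation}
If $\Pr[f\ne g]>\eps$, then by Lemma~\ref{lem:margin} this is at least $\eps s\sqrt\theta=4\gamma$. In that case $\|u^*\|\ge2\gamma$, so $\|u\|\ge\gamma$ and $g$ is not output.

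If $\|u\|\ge\gamma$, then \eqref{eq:cut} gives
\[
\langle u,z\rangle\ge\langle u,\xi\rangle-2\|u-u^*\|\ge-\frac{\|u\|}{4N}-\frac{\gamma}{4N}\ge-\frac{\|u\|}{2N}.
\]
So $p^*$ lies in the new ellipsoid.
\end{proof}

\begin{theorem}\label{thm:learn}
For every degree-$d$ PTF $f$, with probability at least $9/10$, {\sc WindowCut} outputs a degree-$d$ PTF $g$ with $\Pr[f\ne g]\le\eps$. Its windows have size $(1/\eps)^{O_d(1)}$, and it uses $n^{O(d)}(1/\eps)^{O_d(1)}$ examples and time.
\end{theorem}

\begin{proof}
All the iterations are good with probability at least $1-4M\nu=9/10$. In that case Lemma~\ref{lem:iteration} shows that the ellipsoid always contains $\mathcal B$. It therefore cannot be cut $M$ times, so some iteration produces an output, and that output has error at most $\eps$. Every window has size at most $|S|+d$. Finally, $M$, $1/\nu$ and $1/\gamma$ are all at most $\mathrm{poly}(N)\cdot(1/\eps)^{O_d(1)}$.
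\end{proof}

\section{Polynomial Windows Are Necessary}

Throughout this section we fix $J\ge1$ and set $D=2^J$ and $m=(J+1)^2$. The window size $k$ is a sufficiently large power of two. A {\em constant} may depend on $J$ but not on $k$, and the same goes for $O(\cdot)$. Our goal is the following pair of functions.

\begin{theorem}\label{thm:pair}
There are degree-$17$ PTFs $f^+$ and $f^-$ on $n=k^2$ variables such that $\Pr[f^+\ne f^-]\ge k^{-9m}$, and such that for every $W$ with $|W|\le k$ and every value of $x_W$,
\[
\big|\Pr[f^+=1\mid x_W]-\Pr[f^-=1\mid x_W]\big|\le k^{-D}.
\]
\end{theorem}

\subsection{Gates}

A uniform integer in $\{0,\dots,2^l-1\}$ is an affine function of $l$ input bits. A {\em gate with modulus $T\ge2$} consists of three affine functions $a$, $b$ and $L$ on disjoint sets of bits. Each of $a$ and $b$ has the form
\[
U_1+\dots+U_k-U_{k+1}-\dots-U_{2k},
\]
where the $U_i$ are independent and uniform on $\{0,\dots,k^3-1\}$. The third is $L=V_1+\dots+V_{2k}$, where the $V_i$ are independent and uniform on $\{0,\dots,T'-1\}$, and $T'$ is the power of two in $[T,2T)$. The {\em position} of the gate is the pair
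\[
(\alpha,\beta)=(a,\ b-aL/T).
\]
Thus $\alpha$ has degree one in the input bits, $\beta$ has degree two, and $T\beta$ is always an integer.

We consider two kinds of {\em admissible} positions. If $\alpha=0$ and $\beta\in\Z$, the position has {\em weight} $1$. If $\alpha$ is a nonzero integer coprime to $T$ and $T\beta\in\Z$, the position has weight $1/T$. The following lemma says that, apart from these weights, a window sees only a polynomial. We prove it in Appendix~\ref{app:gate}.

\begin{lemma}\label{lem:gate}
Fix a constant $\rho$. The following hold for every gate, with implied constants that do not depend on its modulus $T$.
\begin{itemize}
\item[(a)] Condition on the values of any $k$ or fewer input bits. There is a polynomial $G(\alpha,\beta)$, with degree less than $2D$ in each variable and coefficients $O(1)$, such that every admissible position with $|\alpha|,|\beta|\le\rho$ and weight $w$ has conditional probability $w\,G(\alpha,\beta)+O(k^{-2D})$.
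\item[(b)] Without conditioning, the position $(0,0)$ has probability at least $k^{-8}$, and every admissible position $(1,\beta)$ with $0\le\beta\le1$ has probability at least $k^{-8}/(8T)$.
\end{itemize}
\end{lemma}

Let $T_0>k$ be an odd integer that we choose later, and let $T_{j+1}=T_j^2-2$. Modulo $T_j$ the later terms are $-2,2,2,\dots$, so the $T_j$ are pairwise coprime. Also $T_{j+1}-1\ge(T_j-1)^2$, so $T_J\ge k^D$.

We use $m$ gates on disjoint sets of bits, arranged in stages $0,\dots,J$. Stage $j$ has one gate with modulus $T_j$, which we call {\em register $j$}. For $j\ge1$ it also has $J+1$ {\em ballast gates}, with moduli $T_{j-1}^{2^l}$ for $l=0,\dots,J$. Let $z(x)\in\mathbb Q^{2m}$ list the positions of all the gates, and let $e_j$ be the unit vector in the $\beta$-coordinate of register $j$. For any $z\in\mathbb Q^{2m}$, let $w(z)$ be the product of the reciprocals of the moduli of those gates whose $\alpha$-coordinate in $z$ is nonzero.

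\subsection{Encoding Finite Sets}

Our two functions will disagree when $z(x)$ lies in certain sets of constant size. These sets are too irregular to be cut out directly by polynomials whose degree is independent of $J$. So we attach to each point a small integer that certifies its membership, using the coprime moduli from G\"odel's $\beta$-function.

\begin{lemma}\label{lem:table}
Let $Y\subseteq\Z^{2m}$ be finite and let $K$ be a positive integer. There are positive integers $\rho$ and $M$, and an affine function $\ell$ with nonzero integer coefficients, such that:
\begin{itemize}
\item[(a)] for an integer vector $y$ with $\|y\|\le\rho$, the number $\ell(y)$ divides $M$ if and only if $y\in Y$;
\item[(b)] every $y\in Y$ has $\|y\|^2<\rho^2/2$, and its {\em certificate} $v(y)=M/\ell(y)$ is a positive multiple of $K$. If $|Y|=1$, the certificate equals $K$.
\end{itemize}
\end{lemma}

\begin{proof}
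Take $\rho$ large enough for (b), and let $H=(2\rho+1)^{2m}$. The function $\iota(y)=1+\sum_{i=1}^{2m}(y_i+\rho)(2\rho+1)^{i-1}$ maps the integer vectors of norm at most $\rho$ injectively into $\{1,\dots,H\}$. Put $\ell=1+K\cdot H!\cdot\iota$. On these vectors the values of $\ell$ exceed $1$ and are coprime to $K\cdot H!$. They are also pairwise coprime, because every prime factor of the difference of two of them divides $K\cdot H!$. Now take $M=K\prod_{y\in Y}\ell(y)$.
\end{proof}

\subsection{Cancellation}

Let $K=(2D)!$. For each stage $j$ and sign $\sigma\in\{+,-\}$ we will choose a finite set $Y_j^\sigma\subseteq\Z^{2m}$. We apply Lemma~\ref{lem:table} to it, with parameter $K$ if $\sigma=+$ and $2K$ if $\sigma=-$. We then store each certificate, with both signs, as a small displacement of register $j$:
\[
Z_j^\sigma=\Big\{\,y+\frac{v(y)}{T_j}e_j,\ \ y-\frac{v(y)}{T_j}e_j\ :\ y\in Y_j^\sigma\Big\}.
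\]
We begin with $Y_0^+=Y_0^-=\{y_0\}$, where $y_0$ has $\alpha=1$ at register $0$ and is zero elsewhere. Its two certificates are $K$ and $2K$, so $Z_0^+$ and $Z_0^-$ are disjoint.

\begin{lemma}\label{lem:cancel}
The sets $Y_j^\sigma$ for $1\le j\le J$ can be chosen independently of $k$ and $T_0$ so that the following hold.
\begin{itemize}
\item[(a)] Every $y\in Y_j^\sigma$ has $\alpha>0$ and $\beta=0$ at register $j$, has $\beta=0$ at every ballast gate, and is zero at all gates of later stages.
\item[(b)] Every polynomial $G$ on $\R^{2m}$ with degree less than $2D$ in each variable and coefficients $O(1)$ satisfies
\[
\sum_{j=0}^J\sum_\sigma\sigma\sum_{z\in Z_j^\sigma}w(z)G(z)=O(T_J^{-2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write the contribution of stage $j$ as $I_j+R_j$, where
\[
I_j=2\sum_\sigma\sigma\sum_{y\in Y_j^\sigma}w(y)G(y)
\]
is the value it would have without the displacements. Then $I_0=0$. A displacement does not change $w$, and the odd terms of its Taylor expansion cancel. Writing $\partial$ for the derivative in the direction $e_j$, we get
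\begin{equation}\label{eq:residual}
R_j=2\sum_\sigma\sigma\sum_{y\in Y_j^\sigma}w(y)\sum_{\substack{2\le q<2D\\ q\text{ even}}}T_j^{-q}\,\frac{v(y)^q\,\partial^qG(y)}{q!}.
\end{equation}
Given stage $j<J$, we construct stage $j+1$ so that $I_{j+1}=-R_j$ for every $G$. The sum in (b) then telescopes to $R_J$, which is $O(T_J^{-2})$ by \eqref{eq:residual}.

First we replace derivatives by values. The Lagrange basis polynomials for the nodes $0,\dots,2D-1$ have integer coefficients after multiplication by $K$. Since $K$ divides $v(y)$, the quantity $v(y)^q\,\partial^qG(y)/q!$ is an integer combination of the values $G(y+ie_j)$ for $0\le i<2D$. All these points have weight $w(y)$. Next, the recurrence for $T_{j+1}$ gives
\[
T_j^{-q}=T_{j+1}^{-1}\big(T_j^{-(q-2)}-2\,T_j^{-q}\big).
\]
Repeating terms according to their multiplicities, we have written $-R_j$ as a finite sum of terms
\begin{equation}\label{eq:term}
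\pm\,2\,T_{j+1}^{-1}\,T_j^{-s}\,w(y')\,G(y'),\qquad0\le s<2D .
\end{equation}
Here $y'$ is an integer vector that is zero after stage $j$ and has $\beta=0$ at every ballast gate. The list of signs, exponents $s$ and vectors $y'$ does not depend on $G$, $k$ or $T_0$.

Consider one such term. Let $u$ be the $0/1$ vector that has ones in the $\alpha$-coordinate of register $j+1$ and in the $\alpha$-coordinates of those ballast gates of stage $j+1$ that correspond to the nonzero binary digits of $s$. For every positive integer $t$,
\[
w(y'+tu)=T_{j+1}^{-1}\,T_j^{-s}\,w(y').
\]
The polynomial $t\mapsto G(y'+tu)$ has degree less than $D'=2D(J+2)$, so any $D'$ successive finite differences annihilate it. That is, for any steps $t_1,\dots,t_{D'}$,
\[
G(y')=\sum_{\emptyset\ne B\subseteq[D']}(-1)^{|B|+1}\,G(y'+t_Bu),\qquad t_B=\sum_{i\in B}t_i .
\]
If the steps are positive integers, this expresses \eqref{eq:term} as a sum of terms $\pm2\,w(y'')G(y'')$ with $y''=y'+t_Bu$.

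As in Prouhet's construction, choose all the steps, over all the terms, to be distinct powers of two. Then the vectors $y''$ are distinct, because their $\alpha$-coordinates at register $j+1$ are distinct. Put each of them into $Y_{j+1}^+$ or $Y_{j+1}^-$ according to its sign. These sets satisfy (a), and $I_{j+1}=-R_j$.
\end{proof}

We can now fix $T_0$. Let $H_0$ be a constant that exceeds, in absolute value, every coordinate of every point of the sets $Y_j^\sigma$, and also the number $2M$ and the coefficients of $\ell$ that Lemma~\ref{lem:table} provides for each of these sets. Let $T_0$ be the least integer above $k$ with $T_0\equiv-1\pmod{H_0!}$. Then $T_0$ is odd and at most $2k$, and the recurrence gives $T_j\equiv-1\pmod{H_0!}$ for all $j$. So every modulus is coprime to every positive integer up to $H_0$. In particular, the points of the sets $Z_j^\sigma$ consist of admissible positions, and their coordinates are bounded by a constant.

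\subsection{The Two Threshold Functions}

\begin{lemma}\label{lem:select}
For every $j$ and $\sigma$ there is a polynomial $P_j^\sigma$ of degree $16$ in the input bits that is positive when $z(x)\in Z_j^\sigma$ and negative otherwise.
\end{lemma}

\begin{proof}
Let $\rho$, $M$ and $\ell$ be the data for $Y_j^\sigma$. Write $z(x)=y+(v/T_j)e_j$, where $y$ is zero in the coordinate $e_j$. Then $v$ is an integer, and $v$ and the coordinates of $y$ have degree at most two in the bits. Define
\[
P_j^\sigma=1-\frac{\|y\|^2}{\rho^2}-\frac{v^2}{2M^2}-\Lambda\Big[\big(\ell(y)^2v^2-M^2\big)^2+\sum_{\text{ballast gates}}\beta^2\Big],
\]
where $1/\Lambda$ is positive and smaller than every nonzero value that the bracket takes on the cube. This has degree $16$. If $z(x)\in Z_j^\sigma$, then the bracket vanishes, $\|y\|^2<\rho^2/2$ and $|v|\le M$. So $P_j^\sigma>0$.

Conversely, suppose that $P_j^\sigma\ge0$. Then the bracket vanishes, $\|y\|\le\rho$, $v\,\ell(y)=\pm M$ and $0<|v|\le2M$. We claim that $y$ is an integer vector. The only coordinates in doubt are the $\beta$-coordinates $\beta_i$ of the registers $i\ne j$. Let $\ell_i$ be their coefficients in $\ell$. Since $v\,\ell(y)$ is an integer, so is $\sum_{i\ne j}v\,\ell_i\beta_i$. The $i$th summand has denominator dividing $T_i$, and the $T_i$ are pairwise coprime, so each summand is an integer. As $T_i$ is coprime to $v\,\ell_i$, each $\beta_i$ is an integer.

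Now $\ell(y)$ divides $M$, so Lemma~\ref{lem:table}(a) gives $y\in Y_j^\sigma$, and $v=\pm v(y)$. Thus $z(x)\in Z_j^\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Every modulus is at most $k^{O(1)}$, so the gates use $O(k\log k)$ bits. We add irrelevant variables to reach $n=k^2$. Let $a_j$ be the $\alpha$-coordinate of register $j$, and define the degree-$17$ PTFs
\[
f^\sigma=\sgn\Big(\sum_{j=0}^J\Lambda_j\,a_j\,P_j^\sigma\Big).
\]
Here the positive numbers $\Lambda_j$ increase fast enough that the last nonzero summand always determines the sign. We claim that
\begin{equation}\label{eq:difference}
\frac{f^+(x)-f^-(x)}{2}=\sum_{j=0}^J\sum_\sigma\sigma\,\one_{z(x)\in Z_j^\sigma}.
\end{equation}
If every $a_j$ is zero, both sides vanish. Otherwise let $j$ be the last index with $a_j\ne0$, so that $f^\sigma=\sgn(a_jP_j^\sigma)$. By Lemma~\ref{lem:cancel}(a), only stage $j$ can contribute to the right side, and only if $a_j>0$. If $a_j<0$, then $P_j^+$ and $P_j^-$ are both negative and both sides vanish. If $a_j>0$, then \eqref{eq:difference} follows from Lemma~\ref{lem:select}.

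By \eqref{eq:difference}, the functions differ whenever $z(x)=y_0+(K/T_0)e_0$. By Lemma~\ref{lem:gate}(b), this has probability at least $k^{-8m}/(8T_0)\ge k^{-9m}$.

Finally, condition on $x_W$, where $|W|\le k$. The gates remain independent. Let $G$ be the product of their polynomials from Lemma~\ref{lem:gate}(a). Each of the $O(1)$ points $z$ in the sets $Z_j^\sigma$ has conditional probability $w(z)G(z)+O(k^{-2D})$. By Lemma~\ref{lem:cancel}(b), the conditional expectation of \eqref{eq:difference} is $O(T_J^{-2})+O(k^{-2D})=O(k^{-2D})$. For large $k$ this is at most $k^{-D}$ in absolute value.
\end{proof}

\subsection{The Lower Bound for Learning}

\begin{theorem}\label{thm:lower}
For every $C\ge2$ there is $c=\Omega(1/\log^2C)$ with the following property. For every sufficiently small $\eps$ there is $n\le1/\eps$ such that no learner with window at most $(n/\eps)^c$ learns degree-$17$ PTFs on $n$ variables to error $\eps$ from $(n/\eps)^C$ examples.
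\end{theorem}

\begin{proof}
Take the least $J\ge1$ with $D>10mC$, and let $c=1/(10m)$. Then $J$ is at most an absolute constant times $\log C$. Let $k$ be the largest power of two with $k^{-9m}>2\eps$, and let $n=k^2$. When $\eps$ is small, $k$ is large enough for Theorem~\ref{thm:pair}, and
\[
n/\eps\le2k^2(2k)^{9m}\le k^{10m}.
\]
So the learner has window at most $k$ and uses at most $k^{10mC}<k^D/3$ examples.

Run the learner on $f^+$ and on $f^-$ with the same internal randomness. As long as the two runs have received the same answers, they request the same window. By Theorem~\ref{thm:pair}, the next answers can then be coupled to agree except with probability $k^{-D}$. Hence the two outputs differ with probability less than $1/3$. If each run succeeded with probability at least $2/3$, some hypothesis would be within $\eps$ of both $f^+$ and $f^-$. This contradicts $\Pr[f^+\ne f^-]>2\eps$.
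\end{proof}

\begin{remark}
Theorem~\ref{thm:pair} holds for every value of $x_W$, and not only on average. The same coupling therefore applies to a learner that chooses the $k$ attributes of an example one at a time, each after seeing the values of the previous ones.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem{BDD} S.~Ben-David and E.~Dichterman. Learning with restricted focus of attention. {\em J. Comput. Syst. Sci.}, 56(3), 1998.

\bibitem{BDJKS} A.~Birkendorf, E.~Dichterman, J.~Jackson, N.~Klasner and H.~U.~Simon. On restricted-focus-of-attention learnability of Boolean functions. {\em Machine Learning}, 30:89--123, 1998.

\bibitem{BFKV} A.~Blum, A.~Frieze, R.~Kannan and S.~Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. {\em Algorithmica}, 22, 1998.

\bibitem{Bruck} J.~Bruck. Harmonic analysis of polynomial threshold functions. {\em SIAM J. Discrete Math.}, 3(2), 1990.

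\bibitem{BHK} B.~Bullins, E.~Hazan and T.~Koren. The limits of learning with missing data. In {\em NIPS}, 2016.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\em Math. Res. Lett.}, 8(3), 2001.

\bibitem{CSS} N.~Cesa-Bianchi, S.~Shalev-Shwartz and O.~Shamir. Efficient learning with partially observed attributes. {\em J. Mach. Learn. Res.}, 12, 2011.

\bibitem{Chow} C.~K.~Chow. On the characterization of threshold functions. In {\em Symposium on Switching Circuit Theory and Logical Design}, pages 34--38, 1961.

\bibitem{CTV} K.~Costello, T.~Tao and V.~Vu. Random symmetric matrices are almost surely nonsingular. {\em Duke Math. J.}, 135(2), 2006.

\bibitem{DDFS} A.~De, I.~Diakonikolas, V.~Feldman and R.~Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. {\em J. ACM}, 61(2), 2014. arXiv:1206.0985.

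\bibitem{DK} I.~Diakonikolas and D.~Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In {\em STOC}, 2019. arXiv:1811.03491.

\bibitem{DSTW} I.~Diakonikolas, R.~Servedio, L.-Y.~Tan and A.~Wan. A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. {\em Theory of Computing}, 10, 2014.

\bibitem{DV} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. {\em Math. Program.}, 114(1), 2008.

\bibitem{Goldberg} P.~Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. {\em SIAM J. Discrete Math.}, 20(2), 2006.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HKM17} L.~Hamilton, F.~Koehler and A.~Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. In {\em NIPS}, 2017. arXiv:1705.11107.

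\bibitem{HKM14} P.~Harsha, A.~Klivans and R.~Meka. Bounding the sensitivity of polynomial threshold functions. {\em Theory of Computing}, 10, 2014.

\bibitem{HK} E.~Hazan and T.~Koren. Linear regression with limited observation. In {\em ICML}, 2012.

\bibitem{Kane} D.~Kane. The correct exponent for the Gotsman--Linial conjecture. {\em Computational Complexity}, 23(2), 2014.

\bibitem{LMN} N.~Linial, Y.~Mansour and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. {\em J. ACM}, 40(3), 1993.

\bibitem{MZ} R.~Meka and D.~Zuckerman. Pseudorandom generators for polynomial threshold functions. {\em SIAM J. Comput.}, 42(3), 2013.

\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. {\em Ann. of Math.}, 171(1), 2010.

\bibitem{OD} R.~O'Donnell. {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.

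\bibitem{OS} R.~O'Donnell and R.~Servedio. The Chow parameters problem. {\em SIAM J. Comput.}, 40(1), 2011.

\bibitem{Servedio} R.~Servedio. Every linear threshold function has a low-weight approximator. {\em Computational Complexity}, 16(2), 2007.

\end{thebibliography}

\appendix

\section{Appendix: Proof of Lemma~\ref{lem:gate}}\label{app:gate}

\begin{proof}
We start with (a). After the conditioning, all the summands of $a$, $b$ and $L$ are still independent. In each of the three sums at least $k$ summands are untouched, and hence still uniform.

Let $A$ and $B$ be the conditional probability mass functions of $a$ and $b$, and let $\Delta$ be the forward difference operator. Applying $\Delta$ to the uniform distribution on an interval of $k^3$ integers gives a function of $\ell_1$ norm $2/k^3$. Since $B$ is a convolution, we can apply each difference to a different untouched summand. This gives
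\[
\|\Delta^sB\|_\infty\le(2/k^3)^s\qquad\text{for }0\le s\le D .
\]
Let $\tilde B(y)=\sum_{s<D}\binom ys\Delta^sB(0)$ be the Newton polynomial of $B$. The coefficient of $y^s$ in $\tilde B$ is $O(k^{-3s})$. The differences of $B-\tilde B$ of orders $0,\dots,D-1$ vanish at $0$, and its difference of order $D$ is $\Delta^DB$. Summing $D$ times, we find that for every integer $y$ with $|y|=O(k)$,
\begin{equation}\label{eq:newton}
|B(y)-\tilde B(y)|\le|y|^D\,\|\Delta^DB\|_\infty=O(k^{-2D}).
\end{equation}
Define $\tilde A$ in the same way, so that it satisfies the same bounds. Set
\[
G(\alpha,\beta)=\tilde A(\alpha)\cdot\E\big[\tilde B(\beta+\alpha L/T)\big],
\]
where the expectation is over the conditional law of $L$. This has degree less than $2D$ in each variable. Its coefficients are $O(1)$ because $0\le L/T\le4k$.

If $\alpha=0$ and $\beta\in\Z$, the position has probability $A(0)B(\beta)=G(0,\beta)+O(k^{-2D})$, as required.

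Now suppose that $\alpha\ne0$ is coprime to $T$ and that $T\beta\in\Z$. Then $\beta+\alpha L/T$ is an integer exactly when $L$ lies in one residue class $L_0$ modulo $T$. By \eqref{eq:newton}, the probability of the position is
\begin{equation}\label{eq:position}
A(\alpha)\,\E\big[\one_{L\equiv L_0}\,B(\beta+\alpha L/T)\big]=\tilde A(\alpha)\,\E\big[\one_{L\equiv L_0}\,\tilde B(\beta+\alpha L/T)\big]+O(k^{-2D}).
\end{equation}
It remains to replace the indicator by $1/T$. The function $\tilde B(\beta+\alpha L/T)$ is a polynomial in $L/T$ with degree less than $D$ and coefficients $O(1)$, so we can treat each power $s<D$ separately. Expanding the indicator in $T$th roots of unity gives
\[
\Big|\E\Big[\Big(\one_{L\equiv L_0}-\frac1T\Big)(L/T)^s\Big]\Big|\le\max_{\zeta^T=1,\ \zeta\ne1}\big|\E\big[\zeta^L(L/T)^s\big]\big| .
\]
Expand $(L/T)^s$ into $(2k)^s$ products of the variables $V_i/T$. Each product is at most $2^s$, and at least $k-D$ untouched summands do not occur in it. Since $|1-\zeta|\ge2\sin(\pi/T)\ge4/T$, each of those summands contributes an independent factor
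\[
\big|\E[\zeta^{V_i}]\big|\le\frac{2}{T'\,|1-\zeta|}\le\frac{T}{2T'}\le\frac12 .
\]
So the maximum is at most $(4k)^D\,2^{D-k}=O(k^{-2D})$. Thus \eqref{eq:position} equals $G(\alpha,\beta)/T+O(k^{-2D})$, which proves (a).

For (b) there is no conditioning, and $A=B$. The value $A(0)$ is the collision probability of $U_1+\dots+U_k$, which takes at most $k^4$ values. Hence $A(0)\ge k^{-4}$, and the position $(0,0)$ has probability at least $k^{-8}$.

Applying $\Delta$ to one summand and bounding the mass function of a second by $k^{-3}$ gives $\|\Delta A\|_\infty\le2k^{-6}$. So $A(y)\ge k^{-4}/2$ for all integers $|y|\le5k$, once $k\ge20$. We also have $\Pr[L\equiv L_0]\ge1/T'\ge1/(2T)$, because the last summand of $L$ can take a value in every residue class. For $\alpha=1$ and $0\le\beta\le1$, the left side of \eqref{eq:position} is therefore at least $(k^{-4}/2)^2/(2T)=k^{-8}/(8T)$.
\end{proof}

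\end{document}
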